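# A remark on the accuracy of the even/odd splitting of the isotropic total variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambolle and Pock discretize the isotropic total variation on the even and odd squares of the pixel grid, so that denoising becomes a two-block problem which can be accelerated. We determine how accurate this scheme is, on an unbounded grid of mesh $h$. For all bounded data of bounded variation, in any dimension $d\ge2$, the error on the minimal energy and the squared $L^2$ error are $O(h^{4/5})$. No regularity of the dual solution is needed. For a disk which survives the denoising, both errors have exactly this order, and we identify the constant for the energy. No periodic scheme which sums Euclidean norms of one-sided gradients, with unit total weight on each edge, has an asymptotically smaller energy error on the disk, even by a constant factor.

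## 1 Introduction

We study discretizations of the Rudin–Osher–Fatemi problem [13]

$$\min_{v\in L^2(\mathbb R^d)}\ \mathcal E(v):=\mathrm{TV}(v)+\frac\lambda2\|v-g\|^2, \tag{1}$$

where $d\ge 2$, $\mathrm{TV}(v)=|Dv|(\mathbb R^d)$ is the isotropic total variation, $\|\cdot\|$ is the $L^2$ norm and $g\in BV\cap L^\infty$. We call $u$ the minimizer.

The accelerated alternating minimization of [6] applies when the discrete total variation is the sum of two simple terms. In [6, Section 4.2] this is arranged by keeping only the cubes of the grid $h\mathbb Z^d$ whose lowest vertex has all its indices even, or all its indices odd. We call these cubes *active*. Each edge $e$ lies in exactly one of them. If $\delta_ev$ is the difference quotient along $e$, the discrete problem is to minimize

$$\mathcal E_h(v):=J_h(v)+\frac\lambda2\|v-g\|^2,\qquad J_h(v):=2^{d-1}h^d\sum_{Q\text{ active}}\Big(2^{1-d}\sum_{e\subset Q}|\delta_ev|^2\Big)^{1/2}, \tag{2}$$

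over the functions which are constant on each pixel. For $d=2$, $J_h$ is $\sqrt2\,h$ times the functional $\mathrm{TV}_2$ of [6]. We work in the whole space, so that no boundary effects occur.

The iterates of [6] converge to the minimizer $u_h$ of (2). The distance between (1) and (2) therefore limits what any further acceleration can deliver. Since half of the squares are discarded for the sake of the algorithm, one might expect a loss of accuracy. We find the opposite. If $M=\|g\|_\infty$ and $\lambda Mh\le1$, then

$$|\mathcal E_h(u_h)-\mathcal E(u)|+\lambda\|u_h-u\|^2\le C_d\,\mathrm{TV}(g)\,(\lambda Mh)^{4/5}. \tag{3}$$

The exponent is sharp. If $g$ is the characteristic function of the unit disk and $\lambda>2$, then $\|u_h-u\|$ is exactly of order $h^{2/5}$, and

$$\lim_{h\to0}\frac{\mathcal E_h(u_h)-\mathcal E(u)}{h^{4/5}}=C^*_\lambda:=\Big(1-\frac2\lambda\Big)\Lambda\int_0^{2\pi}\Big|\frac{\sin4\theta}{24}\Big|^{2/5}d\theta. \tag{4}$$

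Here $\Lambda\ge1/2$ is the value of the one-dimensional problem (21).

Moreover, $C_\lambda^*h^{4/5}$ is an asymptotic lower bound, on the disk, for *every* periodic scheme built from Euclidean norms of one-sided gradients with unit total weight on each edge. This class is defined in Section 4.1. It contains forward differences, their symmetrized versions, linear finite elements on periodic diagonal subdivisions of the grid, and the regroupings of these into larger blocks. Its translation invariant members have an energy error of order at least $h^{2/3}$. In particular, restoring the discarded squares makes the scheme worse.

The $\Gamma$-convergence of the even/odd discretization was shown by Chambolle, Tan and Vaiter [9]; we know of no earlier rate for it. For other discretizations of the isotropic problem with data in $BV\cap L^\infty$, the unconditional bounds that we know for the left-hand side of (3) are at best of order $h^{1/2}$, see [3, 14] and the survey [8]. They are obtained by mollification, which is also our starting point.

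Crouzeix–Raviart and Raviart–Thomas discretizations, which are outside our class, reach the order $h$ if (1) has a Lipschitz dual solution [5, 7]. Such a solution need not exist [4]. Weaker hypotheses are examined in [2], and [10] is a recent discussion of rates.

The work closest to our lower bound is that of Caillaud and Chambolle [5]. They found the order $h^{2/3}$ for forward differences and a straight diagonal edge. The idea that the rate is decided by a one-dimensional transition profile comes from their paper.

Section 2 fixes the notation. Estimate (3) is proved in Section 3 and the lower bounds in Section 4. Section 5 shows that the even/odd squares attain the lower bound, and that one can pass it by changing the norm used on each square.

## 2 Notation and two identities

We use the following standard facts about (1), see [1]. One has $\|u\|_\infty\le M$ and $\mathrm{TV}(u)\le\mathcal E(u)\le \mathrm{TV}(g)$. The minimizer is characterized by the existence of a field $z$ with

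$$|z|\le1,\qquad \operatorname{div}z=\lambda(g-u),\qquad\langle u,\operatorname{div}z\rangle=\mathrm{TV}(u).$$

Expanding the square, we get for all $v\in L^2$

$$\langle v,\operatorname{div}z\rangle+\frac\lambda2\|v-g\|^2=\mathcal E(u)+\frac\lambda2\|v-u\|^2. \tag{5}$$

Let $\mathcal X_h\subset L^2$ consist of the functions which are constant on each pixel $x+[-h/2,h/2)^d$, $x\in h\mathbb Z^d$. An edge $e=(x,x+h\mathbf e_i)$ has direction $i$ and midpoint $x_e$, and $\delta_ev=(v(x+h\mathbf e_i)-v(x))/h$. For a scalar field $\xi$ on the edges, put

$$\operatorname{div}_h\xi(x)=h^{-1}\sum_i\big(\xi_{(x,x+h\mathbf e_i)}-\xi_{(x-h\mathbf e_i,x)}\big).$$

If $\xi$ is bounded, $\operatorname{div}_h\xi\in\mathcal X_h$, and $v\in\mathcal X_h$ has summable differences, then $-h^d\sum_e\xi_e\delta_ev=\langle v,\operatorname{div}_h\xi\rangle$. To see this, sum by parts for the finitely supported function $\operatorname{sign}(v)(|v|-\alpha)_+$ and let $\alpha\downarrow0$.

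For a bounded Lipschitz vector field $Z$ with $\operatorname{div}Z\in L^2$, let $(\Pi Z)_e$ be the mean of $Z_i$ over the pixel face crossed by $e$. These are the usual fluxes of [12]. By the divergence theorem,

$$\langle v,\operatorname{div}_h\Pi Z\rangle=\langle v,\operatorname{div}Z\rangle\qquad(v\in\mathcal X_h). \tag{6}$$

On a cube $Q$ we use the scalar product $\langle\xi,\eta\rangle_Q=2^{1-d}\sum_{e\subset Q}\xi_e\eta_e$, so that $J_h(v)=2^{d-1}h^d\sum_Q|\delta v|_Q$. A vector $p\in\mathbb R^d$ is identified with the field equal to $p_i$ on the edges of direction $i$; then $|p|_Q=|p|$. Sums over $Q$ run over the active cubes.

## 3 An $O(h^{4/5})$ estimate for general data

In this section $C$ depends only on $d$. Let $\varepsilon\ge h$ and $t=h/\varepsilon$. Let $k$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, and let $K$ be the convolution of $\varepsilon^{-d}k(\cdot/\varepsilon)$ with the uniform density on $[-h,h]^d$. Then

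$$|D^jK(x+y)|\le C\varepsilon^{-j}K(x)\quad(j\le2,\ |y|\le dh),\qquad\sum_{y\in2h\mathbb Z^d}(2h)^dK(x+y)=1. \tag{7}$$

Since the first moment of $K$ is at most $C\varepsilon$, we also have $\|K*w-w\|_1\le C\varepsilon\,\mathrm{TV}(w)$.

### 3.1 An oscillating interpolation

For $x\in h\mathbb Z^d$ let $\sigma(x)=((-1)^{x_i/h})_{i=1}^d$. We sample a smooth function $v$ by the rule

$$\tilde v(x)=v(x)-\frac{h^2}8\,(\sigma(x)\cdot\nabla)^2v(x). \tag{8}$$

The vertices of a cube with center $c$ are the points $c+ha/2$, $a\in\{\pm1\}^d$. If the cube is active, then $\sigma(c+ha/2)=\pm a$. This fails on the discarded cubes, and it is the source of the gain. Taylor's formula for $r\mapsto v(c+rha/2)$ gives, on an active cube,

$$\tilde v\big(c+\tfrac h2a\big)=v(c)+\frac h2\,a\cdot\nabla v(c)+\frac{h^3}{16}\int_0^1\big((1-r)^2-1\big)\,(a\cdot\nabla)^3v\big(c+\tfrac{rh}2a\big)\,dr. \tag{9}$$

There is no term of second order.

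Take $v=K*u$ and write $Du=m|Du|$ with $|m|=1$. Then

$$(a\cdot\nabla)^3v(x)=\int (a\cdot m(y))\,(a\cdot\nabla)^2K(x-y)\,d|Du|(y).$$

Hence, on the edges of the active cube $Q$ with center $c$,

$$\delta\tilde v=\int\big(K(c-y)\,m(y)+R_Q(y)\big)\,d|Du|(y),\qquad|R_Q(y)|_Q\le Ct^2K(c-y).$$

The field $R_Q(y)$ is an integral of second derivatives of $K$ at shifts of $c-y$, with coefficients independent of $Q$. The even cubes form a translate of the lattice $2h\mathbb Z^d$, and so do the odd cubes. Differentiating the identity in (7) thus shows that $\sum_Q\langle m(y),R_Q(y)\rangle_Q=0$ for each $y$. On the other hand,

$$|Km+R_Q|_Q\le K+\langle m,R_Q\rangle_Q+\frac{|R_Q|_Q^2}{2K}.$$

Summing over $Q$ and integrating in $y$, we obtain $J_h(\tilde v)\le(1+Ct^4)\,\mathrm{TV}(u)$.

By (7) we have $\|\tilde v\|_\infty\le CM$, and $|\tilde v-v|\le Ch\,K*|Du|$ everywhere. It follows that $\|\tilde v-u\|_1\le C\varepsilon\,\mathrm{TV}(u)$, and therefore

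$$\mathcal E_h(u_h)\le\mathcal E_h(\tilde v)\le\mathcal E(u)+C\,\mathrm{TV}(g)\,(t^4+\lambda M\varepsilon). \tag{10}$$

### 3.2 The dual field

Let $Z=K*z$. We use the fact that $Z$ can vary quickly only where its norm is well below $1$. Fix an active cube $Q$ with center $c$, and put

$$V=\int K(c-y)\,|z(y)-Z(c)|^2\,dy\le1-|Z(c)|^2.$$

The derivatives of $K$ have zero integral. By (7) and the Cauchy–Schwarz inequality, $|D^jZ(x)|\le C\varepsilon^{-j}\sqrt V$ for $j=1,2$ and $|x-c|\le dh$. On the edges of $Q$ we can thus write $\Pi Z=Z(c)+\xi'+\xi''$, where

$$\xi'_e=\nabla Z_i(c)\cdot(x_e-c),\qquad|\xi'|_Q\le Ct\sqrt V,\qquad|\xi''|_Q\le Ct^2\sqrt V.$$

The midpoints of the edges of $Q$ with a given direction have barycenter $c$. Hence $\langle Z(c),\xi'\rangle_Q=0$, and

$$|\Pi Z|_Q^2\le1-V+Ct^2V+Ct^2\sqrt V.$$

If $t\le t_0(d)$, the right-hand side is at most $1+Ct^4$, whatever the value of $V$. By (6),

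$$(1+Ct^4)\,J_h(u_h)\ge\langle u_h,K*\operatorname{div}z\rangle.$$

Truncation at $\pm M$ does not increase $\mathcal E_h$, so $\|u_h\|_\infty\le M$. Also $\mathrm{TV}(\operatorname{div}z)\le2\lambda\,\mathrm{TV}(g)$. With (5), we get

$$\mathcal E_h(u_h)\ge\mathcal E(u)+\frac\lambda2\|u_h-u\|^2-Ct^4J_h(u_h)-C\lambda M\varepsilon\,\mathrm{TV}(g). \tag{11}$$

Suppose that $0<\lambda Mh\le1$ and choose $t=t_0(\lambda Mh)^{1/5}$. Then $t^4$ and $\lambda M\varepsilon$ are both of order $(\lambda Mh)^{4/5}$, and (10) gives $J_h(u_h)\le C\,\mathrm{TV}(g)$. Combining (10) and (11), we have proved:

**Proposition 1.** *For every $d\ge2$, $g\in BV(\mathbb R^d)\cap L^\infty$ and $\lambda,h>0$ with $\lambda\|g\|_\infty h\le1$, estimate (3) holds.*

## 4 A lower bound for periodic schemes

We now let $d=2$, $\lambda>2$, and take for $g$ the characteristic function of the unit disk $B$. The conditions of Section 2 hold with

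$$u=\beta g,\quad\beta=1-2/\lambda,\qquad z(x)=x\ \text{ in }B,\quad z(x)=x/|x|^2\ \text{ outside }B.$$

Constants may now depend on $\lambda$, on the scheme and on the test functions, but not on $h$.

### 4.1 The class of schemes

A *corner* is a pair $L=(x,a)$ with $x\in h\mathbb Z^2$ and $a\in\{\pm1\}^2$. It uses the two edges which join $x$ to $x+ha_1\mathbf e_1$ and to $x+ha_2\mathbf e_2$. For an edge field $\eta$, let $\eta_L\in\mathbb R^2$ be the pair of its values on these edges. Thus $(\delta v)_L$ is one of the four one-sided gradients of $v$ at $x$.

A *periodic scheme* is a family of weights $W_L=W(x/h,a)\ge0$, where $W$ is independent of $h$ and doubly periodic in its first argument, such that

$$\sum_{L\text{ uses }e}W_L=1\qquad\text{for every edge }e. \tag{12}$$

We set

$$J_h^W(v)=h^2\sum_LW_L\,|(\delta v)_L|,\qquad\mathcal E_h^W(v)=J_h^W(v)+\frac\lambda2\|v-g\|^2.$$

Forward differences put the weight $1$ on $a=(1,1)$, and their symmetrization has $W\equiv1/4$. Linear elements put the weight $1/2$ on the right angle of each triangle.

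Collecting several corners under one square root can only increase the functional, because

$$\sum_L w_L|p_L|\le\Big(\sum_L w_L\Big)^{1/2}\Big(\sum_L w_L|p_L|^2\Big)^{1/2}.$$

Lower bounds for $\mathcal E^W_h$ therefore apply to all such regroupings. In particular, $J_h\ge J_h^W$ when $W$ equals $1/2$ on the corners of the active squares and $0$ elsewhere.

To a family of vectors $(Z_L)$ we associate the flux

$$(\mathcal FZ)_e=\sum_{L\text{ uses }e}W_L\,Z_{L,i},$$

where $i$ is the direction of $e$. By (12), the flux of $(\eta_L)$ is $\eta$. If $J_h^W(v)<\infty$ and $\operatorname{div}_h\mathcal FZ\in\mathcal X_h$, summation by parts gives

$$\Big(\sup_L|Z_L|\Big)\,J_h^W(v)\ge\langle v,\operatorname{div}_h\mathcal FZ\rangle. \tag{13}$$

### 4.2 Perturbing the dual field near the circle

Let $\varepsilon=h^{4/5}$ or $\varepsilon=h^{2/3}$, and again $t=h/\varepsilon$. We use the coordinates

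$$x=(1+\varepsilon s)\nu,\qquad\nu=(\cos\theta,\sin\theta),\qquad\tau=(-\nu_2,\nu_1),$$

and write $\Theta$ for the characteristic function of $\{s<0\}$. Consider a sequence $h\to0$ and functions $v_h\in\mathcal X_h$ such that

$$\varepsilon^{-1}\big(\mathcal E_h^W(v_h)-\mathcal E(u)\big)\to\ell<+\infty. \tag{14}$$

Since $z$ is Lipschitz, $|(\Pi z)_L|\le1+Ch$. Then (13), (6) and (5) show that $\ell\ge0$ and $\|v_h-u\|^2=O(\varepsilon)$. As $dx=\varepsilon(1+\varepsilon s)\,ds\,d\theta$, a subsequence of the functions $v_h((1+\varepsilon s)\nu)/\beta$ converges weakly in $L^2_{loc}(S^1\times\mathbb R)$. Its limit $\Phi$ satisfies $\Phi-\Theta\in L^2$.

For $\psi\in C_c^\infty(S^1\times\mathbb R)$, define the tangential field $Y=\sqrt\varepsilon\,\psi(\theta,s)\,\tau$.

**Lemma 1.** *Let $\gamma\in C_c^\infty(S^1\times\mathbb R)$. Suppose there are vectors $U_L$, $L=(x,a)$, which vanish for $|s|$ larger than a constant, such that $\operatorname{div}_h\mathcal FU$ equals $\operatorname{div}_h\Pi Y$ or $0$, and such that, uniformly in $L$,*

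$$\nu\cdot U_L=\varepsilon\gamma+o(\varepsilon),\qquad|\tau\cdot U_L|=\sqrt\varepsilon\,|\psi|+O(\varepsilon),$$

*all functions being evaluated at $x$. Then for each $n\in C_c^\infty(S^1\times\mathbb R)$ with $n+\gamma+\psi^2/2\le|s|$,*

$$\frac\ell\beta\ \ge\ \frac{\lambda-2}2\iint|\Phi-\Theta|^2+\iint\Phi\,n_s\ \ge\ \int n(\theta,0)\,d\theta-\frac1{2(\lambda-2)}\iint n_s^2. \tag{15}$$

*Proof.* Let $N=\varepsilon n(\theta,s)\nu$, which is Lipschitz uniformly in $h$, and let $Z_L=(\Pi(z+N))_L+U_L$. For bounded $s$ we have $z=(1-\varepsilon|s|+O(\varepsilon^2))\nu$. Since $h=o(\varepsilon)$,

$$|Z_L|=1+\varepsilon\big(n+\gamma+\psi^2/2-|s|\big)+o(\varepsilon)\le1+o(\varepsilon).$$

Away from the supports, $|Z_L|\le1+Ch$.

Next, $\operatorname{div}Y=O(\sqrt\varepsilon)$ is supported in a set of area $O(\varepsilon)$, and $\langle u,\operatorname{div}Y\rangle=0$. Hence $\langle v_h,\operatorname{div}Y\rangle=O(\varepsilon^{3/2})$. From (13), (6) and (5) we obtain

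$$\mathcal E_h^W(v_h)-\mathcal E(u)\ge\frac\lambda2\|v_h-u\|^2+\langle v_h,\operatorname{div}N\rangle-o(\varepsilon).$$

Divide by $\beta\varepsilon$ and pass to the limit, using $\operatorname{div}N=n_s+O(\varepsilon)$ and $\lambda\beta=\lambda-2$. This is the first inequality. The second follows by minimizing over $\Phi$. ∎

### 4.3 The normal component forced by the grid

We now construct $U$. Let $\frac12+\vartheta_e$ be the weight that the edge $e=(x,x+h\mathbf e_i)$ receives from the corners at $x+h\mathbf e_i$. Then the flux of the family $Y_L:=Y(x)$ is

$$(\mathcal FY)_e=(\tfrac12-\vartheta_e)\,Y_i(x)+(\tfrac12+\vartheta_e)\,Y_i(x+h\mathbf e_i).$$

Expanding at $x_e$, with $j\ne i$, we have up to errors $O(\sqrt\varepsilon\,t^3)$

$$(\mathcal FY)_e=Y_i+h\vartheta_e\,\partial_iY_i+\frac{h^2}8\,\partial_i^2Y_i,\qquad(\Pi Y)_e=Y_i+\frac{h^2}{24}\,\partial_j^2Y_i.$$

To leading order, $\partial_i$ acts as $\varepsilon^{-1}\nu_i\partial_s$. The other terms are absorbed in the error, because $h\le t^3$ and $\varepsilon\le t$ for both choices of $\varepsilon$. Put $\omega_e=(-1)^i\vartheta_e$ and $\chi=\sqrt\varepsilon\,t\,\psi_s\,\nu_1\nu_2$. We find

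$$(\Pi Y-\mathcal FY)_e=-\chi\,\omega_e+\sqrt\varepsilon\,t^2\,\psi_{ss}\,\tau_i\Big(\frac1{24}-\frac{\nu_i^2}6\Big)+O(\sqrt\varepsilon\,t^3). \tag{16}$$

For $i=1$ and for $i=2$, the total weight of the corners at $x$ equals $1-\vartheta_{(x,x+h\mathbf e_i)}+\vartheta_{(x-h\mathbf e_i,x)}$. Consequently $\operatorname{div}_h\omega=0$, and

$$\omega=\bar\omega+\operatorname{curl}H.$$

Here $\bar\omega\in\mathbb R^2$ is the mean of $\omega$, and $H$ is a periodic function on the set of all squares, bounded independently of $h$. The curl is $H_{\rm above}-H_{\rm below}$ on a horizontal edge and $H_{\rm left}-H_{\rm right}$ on a vertical edge. Let $\bar H_e$ be the average of these two values.

Evaluating $\chi$ at the centers of the squares, we define

$$\eta=\Pi Y-\mathcal FY+\operatorname{curl}(\chi H).$$

The flux of $(Y_L+\eta_L)$ then has exactly the divergence $\operatorname{div}_h\Pi Y$. Moreover,

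$$\operatorname{curl}(\chi H)_e=\chi\,(\operatorname{curl}H)_e-\sqrt\varepsilon\,t^2\,\psi_{ss}\,\nu_1\nu_2\,\tau_i\,\bar H_e+O(\sqrt\varepsilon\,t^3),$$

so that

$$\eta_e=-\chi\,\bar\omega_i+\sqrt\varepsilon\,t^2\,\psi_{ss}\,\tau_i\Big(\frac1{24}-\frac{\nu_i^2}6-\nu_1\nu_2\bar H_e\Big)+O(\sqrt\varepsilon\,t^3). \tag{17}$$

This already settles two cases.

**Proposition 2.** *Let $g$ be the characteristic function of the unit disk and $\lambda>2$. Let $W$ be a periodic scheme which has $\bar\omega\ne0$, or whose weights do not depend on $x$. Then*

$$\liminf_{h\to0}h^{-2/3}\big(\min\mathcal E_h^W-\mathcal E(u)\big)>0.$$

*Proof.* Take $\varepsilon=h^{2/3}$, so that $t=\sqrt\varepsilon$. If $\bar\omega\ne0$, let $U_L=Y_L+\eta_L$. By (17), Lemma 1 applies with $\gamma=\kappa_1\psi_s$, where $\kappa_1=-\nu_1\nu_2\,(\bar\omega\cdot\nu)$.

If $W=W(a)$ and $\bar\omega=0$, then $\sum_aW(a)=1$ and $\sum_aW(a)a=0$. The family $Y'_L=a_1Y(x)$ has flux

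$$(\mathcal FY')_e=-\frac h2\,b_i\,\partial_iY_i+O(\varepsilon^{3/2}),\qquad b_i=\sum_aW(a)\,a_1a_i.$$

The family $U_L=Y'_L-(\mathcal FY')_L$ has zero flux. As $b_1=1$, Lemma 1 applies with $\gamma=\kappa_1\psi_s$, where now $\kappa_1=\frac12\nu_1\nu_2(b_2\nu_2-\nu_1)$.

In both cases $\kappa_1\not\equiv0$. Choose $\psi$ equal to $-\kappa_1s$ near $s=0$, and $n=-\kappa_1\psi_s-\psi^2/2$. Then $n(\theta,0)=\kappa_1^2$. For $0<\alpha\le1$ the pair $(\alpha\psi,\alpha n)$ satisfies the constraint of the lemma, and for small $\alpha$ the last member of (15) is positive. ∎

From now on we assume that $\bar\omega=0$, and we take $\varepsilon=h^{4/5}$, so that $t^2=\sqrt\varepsilon$. Let $e$ and $e'$ be the horizontal and vertical edges of $L=(x,a)$. By (17), $\eta_L=O(\varepsilon)$ and

$$\nu\cdot\eta_L=\varepsilon\,\psi_{ss}\big(\kappa+\nu_1^2\nu_2^2\,(\bar H_e-\bar H_{e'})\big)+O(\varepsilon t),\qquad\kappa:=-\frac16\sum_i\tau_i\nu_i^3=\frac{\sin4\theta}{24}. \tag{18}$$

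Only the term in $H$ depends on the scheme, and it can be removed at no cost. Let $W'$ and $W''$ be the weights of the corners $(x,(a_1,-a_2))$ and $(x,(-a_1,a_2))$. Then

$$\vartheta_e=a_1(\tfrac12-W_L-W'),\qquad\vartheta_{e'}=a_2(\tfrac12-W_L-W'').$$

If $H_L$ is the value of $H$ on the square which contains $e$ and $e'$, the relation $\omega=\operatorname{curl}H$ gives $\bar H_e-H_L=a_2\vartheta_e/2$ and $\bar H_{e'}-H_L=a_1\vartheta_{e'}/2$. Therefore

$$\bar H_e-\bar H_{e'}=\tfrac12\,a_1a_2\,(W''-W'). \tag{19}$$

With $\psi_{ss}$ and $\nu$ evaluated at $x$, define

$$\zeta_L=\frac\varepsilon2\,\psi_{ss}\,\nu_1\nu_2\,a_1a_2\,\big(\nu_2W',\,-\nu_1W''\big).$$

The two corners at $x$ which use $e$ contribute opposite multiples of $W_LW'$ to $(\mathcal F\zeta)_e$. The same holds for $e'$, with $W_LW''$. Thus $\mathcal F\zeta=0$. By (19), $\nu\cdot\zeta_L$ cancels the term in $H$ in (18). For every periodic scheme with $\bar\omega=0$, Lemma 1 therefore applies with

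$$U_L=Y_L+\eta_L+\zeta_L,\qquad\gamma=\kappa\,\psi_{ss}. \tag{20}$$

### 4.4 The optimal profile

For a profile $\varphi(s)=\int_s^\infty\rho$, where $\rho$ is a probability density, let

$$A(\varphi)=\int_{\mathbb R}\Big(|\varphi-\Theta|+\frac{\lambda-2}2\,|\varphi-\Theta|^2\Big)ds,\qquad I(\varphi)=\int_{\mathbb R}\frac{(\rho'')^2}{2\rho}\,ds.$$

Let $\mathcal P$ be the set of profiles for which $\rho$ is smooth, positive and exponentially decaying, with $|\rho^{(j)}|\le C_j\rho$ for all $j$. Define

$$\Lambda=\inf_{\varphi\in\mathcal P}\big(A(\varphi)+I(\varphi)\big). \tag{21}$$

Replacing $\varphi(s)$ with $\varphi(s/b)$ multiplies $A$ by $b$ and $I$ by $b^{-4}$. Hence

$$\inf_{\mathcal P}\,(A+\kappa^2I)=\Lambda\,|\kappa|^{2/5}. \tag{22}$$

We have $A\ge\int|s|\rho$. We also have $I\ge\int(-\rho''\cos s-\frac12\rho\cos^2s)\ge\int(\cos s-\frac12)\rho$. Since $|s|+\cos s\ge1$, it follows that $\Lambda\ge1/2$.

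**Proposition 3.** *Let $g$ be the characteristic function of the unit disk and $\lambda>2$. For every periodic scheme $W$,*

$$\liminf_{h\to0}h^{-4/5}\big(\min\mathcal E_h^W-\mathcal E(u)\big)\ge C^*_\lambda.$$

*Proof.* By Proposition 2 we may assume that $\bar\omega=0$. It suffices to show that $\ell\ge C^*_\lambda$ in (14).

Apply (15) with $\psi=0$ and large multiples of any $n\le0$. This shows that $\rho:=-\partial_s\Phi$ is a nonnegative measure. Since $\Phi-\Theta\in L^2$, almost every slice $\Phi(\theta,\cdot)$ decreases from $1$ to $0$, and $\int|s|\,d\rho=\iint|\Phi-\Theta|$.

Now use (20) with $n=n_0-\kappa\psi_{ss}-\psi^2/2$, where $n_0\ge0$ is smooth, compactly supported, and increases to $|s|$. We obtain

$$\frac\ell\beta\ge\int A(\Phi(\theta,\cdot))\,d\theta+G,\qquad G:=\sup_{\psi\in C_c^\infty}\int\Big(-\kappa\,\psi_{ss}-\frac{\psi^2}2\Big)d\rho. \tag{23}$$

Let $\Phi^\alpha$ and $\rho^\alpha$ be the convolutions in $s$ with $\alpha^{-1}k(\cdot/\alpha)$, where $k$ is the one-dimensional version of the kernel of Section 3. Then $\rho^\alpha>0$ and $|\partial_s^j\rho^\alpha|\le C_j\alpha^{-j}\rho^\alpha$. Averaging over the translates of $\psi$ gives

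$$G\ge\iint\Big(-\kappa\,\psi\,\rho^\alpha_{ss}-\frac{\psi^2}2\,\rho^\alpha\Big).$$

By dominated convergence this extends to all bounded measurable $\psi$. The choice $\psi=-\kappa\rho^\alpha_{ss}/\rho^\alpha$ yields $G\ge\int\kappa^2I(\Phi^\alpha(\theta,\cdot))\,d\theta$.

Almost every slice of $\rho^\alpha$ has a finite first moment. Multiplying it by $\exp(-\mu\sqrt{1+s^2})$ and normalizing gives an element of $\mathcal P$, and both $A$ and $I$ pass to the limit as $\mu\downarrow0$. By (22), the slices of $\Phi^\alpha$ thus satisfy $A+\kappa^2I\ge\Lambda|\kappa|^{2/5}$.

Finally $A(\Phi^\alpha(\theta,\cdot))\le A(\Phi(\theta,\cdot))+C\alpha$, since the slices take values in $[0,1]$ and have variation $1$. Inserting these bounds in (23) and letting $\alpha\to0$, we get $\ell\ge C_\lambda^*$. ∎

## 5 Application to the even and odd squares

### 5.1 The lower bound is attained

We keep the disk and $\varepsilon=h^{4/5}$. Fix $\varphi\in\mathcal P$ and $\alpha>0$, and put $b(\theta)=(\kappa^2+\alpha)^{1/5}$, $r=s/b$ and $S=\log^2(1/h)$. Let $v=\beta\varphi(r)$ for $|s|\le S+1$ and $v=u$ for $|s|\ge S+2$, with a smooth cutoff in between. We estimate $\mathcal E_h(\tilde v)$, where $\tilde v$ is given by (8).

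As $\rho$ decays exponentially, the region $|s|>S$ contributes less than any power of $h$ to $J_h(\tilde v)$ and to $\|\tilde v-u\|_1$. For $|s|\le S+1$ and $1\le j\le4$,

$$D^jv=-\beta\,(\varepsilon b)^{-j}\big(\rho^{(j-1)}(r)\,\nu^{\otimes j}+O(\varepsilon S)\,\rho(r)\big).$$

In particular $\|\tilde v-v\|_1=O(h)$.

The last term of (9) equals $-\frac{h^3}{24}(a\cdot\nabla)^3v(c)+O(h^4\sup_Q|D^4v|)$. For $a\in\{\pm1\}^2$ we have $(a\cdot\nu)^3=a\cdot w$, where $w_i=3\nu_i-2\nu_i^3$, and $\tau\cdot w=12\kappa$. Note also that $\varepsilon S=o(t^3)$. On an active square whose center satisfies $|s|\le S$, with all functions evaluated at the center, this gives

$$\delta\tilde v=-\frac\beta{\varepsilon b}\Big(\rho\,\nu-\frac{t^2}{12\,b^2}\,\rho''\,w+O(t^3)\,\rho\Big).$$

The component along $-\nu$ is $P_Q:=-\langle\nu,\delta\tilde v\rangle_Q=\frac\beta{\varepsilon b}\,\rho\,(1+O(t^2))$. The orthogonal part has norm $\frac\beta{\varepsilon b}\,(t^2b^{-2}|\kappa\rho''|+O(t^3)\rho)$. Hence

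$$|\delta\tilde v|_Q\le P_Q+\frac{\beta\,t^4}{\varepsilon b}\Big(\frac{\kappa^2}{b^4}\,\frac{(\rho'')^2}{2\rho}+O(t)\,\rho\Big).$$

We multiply by $2h^2$ and sum. The expression in parentheses varies by $O(t)\rho$ over distances of order $h$, so its sum can be replaced with an integral. Since $t^4=\varepsilon$, the second terms contribute

$$\beta\varepsilon\,I(\varphi)\int\kappa^2b^{-4}\,d\theta+o(\varepsilon).$$

For the first terms, let $\hat z$ be smooth, compactly supported and equal to $x/|x|$ near the circle. On the squares considered, $\Pi\hat z=\nu+O(h)$. By (6),

$$2h^2\sum_QP_Q=\langle v,\operatorname{div}\hat z\rangle+O(h)=2\pi\beta+\beta\varepsilon\int b\,d\theta\int(\varphi-\Theta)\,dr+O(h),$$

where we used $\int r\rho\,dr=\int(\varphi-\Theta)\,dr$.

Up to $O(h)$, the fidelity term of $\tilde v$ exceeds that of $u$ by

$$\frac\lambda2\|v-u\|^2+2\int_B(u-v)=\beta\varepsilon\int b\,d\theta\,\Big(\frac{\lambda-2}2\int|\varphi-\Theta|^2dr+2\int_{-\infty}^0(1-\varphi)\,dr\Big)+o(\varepsilon).$$

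We add the three contributions and use $\kappa^2\le b^5$:

$$\limsup_{h\to0}\frac{\mathcal E_h(u_h)-\mathcal E(u)}\varepsilon\le\beta\,\big(A(\varphi)+I(\varphi)\big)\int(\kappa^2+\alpha)^{1/5}\,d\theta. \tag{24}$$

**Proposition 4.** *Let $g$ be the characteristic function of the unit disk and $\lambda>2$. Then (4) holds. Moreover, if $v_h\in\mathcal X_h$ and $\mathcal E_h(v_h)\le\mathcal E_h(u_h)+O(h^{4/5})$, there are $c,C>0$ such that for small $h$*

$$c\,h^{2/5}\le\|v_h-u\|\le C\,h^{2/5}.$$

*Proof.* Let $\alpha\to0$ in (24) and minimize over $\varphi$. This gives the upper bound in (4). The lower bound is Proposition 3, because $J_h\ge J_h^W$ for the weights $1/2$ on the corners of the active squares.

These weights have $\vartheta=0$, and every sequence of the $v_h$ has a subsequence which satisfies (14). As in Section 4.2, $\|v_h-u\|^2=O(\varepsilon)$. Suppose that $\|v_h-u\|^2=o(\varepsilon)$ along a sequence. Then $\Phi=\Theta$ and $\rho=d\theta\otimes\delta_0$. Taking $\psi=-\mu\kappa s^2$ near $s=0$ and letting $\mu\to\infty$ shows that $G=+\infty$, which contradicts (23). ∎

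Thus, once the iterations of [6] have reduced the primal-dual gap to $O(h^{4/5})$, further iterations cannot improve the order of either error on this example.

**Remark 1.** Using all the squares amounts to averaging $J_h$ with its translate by one pixel. The result dominates $J_h^W$ with $W\equiv1/4$. By Proposition 2, its energy error on the disk is at least of order $h^{2/3}$.

**Remark 2.** The exponent in (3) is also sharp for the cubes in dimension $d\ge3$. Take the unit ball and $\lambda>d$, so that $\beta=1-d/\lambda$ and $z=x/|x|^d$ outside the ball. Put the weight $1/2$ on the corners of the active cubes; then $J_h\ge J^W_h$ and $\vartheta=0$. Let $\tau$ be the tangential part of the vector $(\nu_i^3)_i$, so that $|\tau|\le1$ and $\tau\not\equiv0$.

Formula (16) holds without its first term, with a sum over $j\ne i$ in the expansion of $\Pi Y$. The family $U_L=Y_L+(\Pi Y-\mathcal FY)_L$ has normal component $\varepsilon\kappa\psi_{ss}+o(\varepsilon)$, with $\kappa=-|\tau|^2/6$. Its tangential part has norm at most $\sqrt\varepsilon|\psi|+O(\varepsilon)$. The proof of Lemma 1 then gives (15) on $S^{d-1}\times\mathbb R$, with $\lambda-d$ in place of $\lambda-2$. Choose $\psi=-\kappa s^2$ near $s=0$ and $n=-\kappa\psi_{ss}-\psi^2/2$, and scale both as in Proposition 2. This yields $\mathcal E_h(u_h)-\mathcal E(u)\ge c\,h^{4/5}$ for small $h$.

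### 5.2 Changing the norm on the squares

The lower bound comes from the Euclidean norm and not from the two-block structure. Let $d=2$. On an active square write $\delta v=p_Q+q_Q$, where $p_Q$ is the orthogonal projection onto the constant vectors, and set

$$J_h^\infty(v)=2h^2\sum_Q\max\big(|p_Q|,\,|q_Q|_Q\big).$$

This is still the sum of an even and an odd term, each made of independent problems in four variables. The acceleration of [6, Proposition 1] applies to it unchanged.

The diamonds $D_Q=\{x:|x-c|_1\le h\}$, centered at the active squares, tile the plane. The grid points are the midpoints of their sides. For $g\in BV\cap L^\infty$ let $v=K*u$, and let $\hat v(x)$ be the mean of $v$ over the side through $x$. This is the interpolation of Rannacher and Turek [11], and we use it as the Crouzeix–Raviart interpolation is used in [7].

By the divergence theorem, $p_Q(\hat v)$ is the mean of $\nabla v$ over $D_Q$. Since $q_Q(\hat v)$ vanishes when $v$ is affine, $|q_Q(\hat v)|_Q\le Ch\sup_{D_Q}|D^2v|$. By (7), if $t$ is a sufficiently small constant, both norms are at most the mean of $K*|Du|$ over $D_Q$. Hence $J_h^\infty(\hat v)\le\mathrm{TV}(u)$. Also $\|\hat v\|_\infty\le M$ and $\|\hat v-u\|_1=O(h)$.

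Conversely, if $z$ is Lipschitz, then $\Pi z=z(c)+O(h)$ on each square. So $(1+Ch)J_h^\infty(v)\ge\langle v,\operatorname{div}z\rangle$ for all $v\in\mathcal X_h$. Together with (5), this gives:

**Proposition 5.** *Let $d=2$ and $g\in BV\cap L^\infty$, and assume that $z$ can be chosen Lipschitz, as it can for the disk. If $J_h$ is replaced with $J_h^\infty$ in (2), the left-hand side of (3) is $O(h)$.*

We do not know whether $J_h^\infty$ satisfies (3) without the assumption on $z$.

## References

[1] F. Andreu-Vaillo, V. Caselles, and J. M. Mazón. *Parabolic Quasilinear Equations Minimizing Linear Growth Functionals*. Birkhäuser, 2004.

[2] S. Bartels and A. Kaltenbach. Error estimates for total-variation regularized minimization problems with singular dual solutions. arXiv:2201.04055, 2022.

[3] S. Bartels, R. H. Nochetto, and A. J. Salgado. Discrete total variation flows without regularization. *SIAM J. Numer. Anal.*, 52(1):363–385, 2014.

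[4] S. Bartels, R. Tovey, and F. Wassmer. Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems. *ESAIM Math. Model. Numer. Anal.*, 56(6):1871–1888, 2022.

[5] C. Caillaud and A. Chambolle. Error estimates for finite differences approximations of the total variation. *IMA J. Numer. Anal.*, 43(2):692–736, 2023.

[6] A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.*, 1:29–54, 2015. Numbering follows the preprint hal-01099182v1.

[7] A. Chambolle and T. Pock. Crouzeix–Raviart approximation of the total variation on simplicial meshes. *J. Math. Imaging Vision*, 62:872–899, 2020.

[8] A. Chambolle and T. Pock. Approximating the total variation with finite differences or finite elements. In *Handbook of Numerical Analysis*, volume 22, pages 383–417. Elsevier, 2021.

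[9] A. Chambolle, P. Tan, and S. Vaiter. Accelerated alternating descent methods for Dykstra-like problems. *J. Math. Imaging Vision*, 59(3):481–497, 2017.

[10] O. Domínguez and M. Milman. Quantitative $\Gamma$-convergence: a variational extrapolation framework. arXiv:2610.06645, 2026.

[11] R. Rannacher and S. Turek. Simple nonconforming quadrilateral Stokes element. *Numer. Methods Partial Differential Equations*, 8(2):97–111, 1992.

[12] P.-A. Raviart and J.-M. Thomas. A mixed finite element method for 2nd order elliptic problems. In *Mathematical Aspects of Finite Element Methods*, Lecture Notes in Math. 606, pages 292–315. Springer, 1977.

[13] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[14] J. Wang and B. J. Lucier. Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing. *SIAM J. Numer. Anal.*, 49(2):845–868, 2011.
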